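# The Duality Gap of the K-Median Problem on Trees of a Given Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn determined the pairs $(n,k)$ for which the strong linear programming relaxation of the $k$-median problem can have a duality gap on an $n$-node tree with unit lengths and demands. We determine how large that gap can be. For every such pair, the largest relative gap is within absolute constant factors of $\log(2+X(1-2k/n)^2)/(1+X)$, where $X=\sqrt{k^3/n}$. For trees with arbitrary lengths and demands, we also show that $q$ additional medians bring the cost within a factor $1+2^{-q}$ of the linear programming value, and that $\lceil\log_2k\rceil+1$ additional medians close the gap. The exponential rate and the logarithmic order are best possible up to constants.

## 1. Introduction

Exact methods for the $k$-median problem depend on the lower bound supplied by its linear programming relaxation. Trees are a natural place to study this bound. On a tree the relaxation of the plant location problem is exact [7], so any gap is caused by the prescribed number of medians.

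Let $I=\{1,\dots,n\}$ be the nodes of a connected graph with positive edge lengths and distances $d(i,j)$. Node $i$ has a demand $w_i\ge0$, and $c_{ij}=w_id(i,j)$. We call the graph *unit* if all lengths and demands equal 1. The variable $y_j$ selects $j$ as a median, and $x_{ij}$ assigns $i$ to $j$.

**Integer Program Formulation :**

$$Z_{IP}(k)=\min\sum_{i,j}c_{ij}x_{ij}$$

subject to

$$\sum_jx_{ij}=1\ \ (i\in I),\qquad \sum_jy_j=k,\qquad 0\le x_{ij}\le y_j\le1\ \ (i,j\in I),\tag{1}$$

with all variables integral. For $k>n$ we put $Z_{IP}(k)=0$.

**Linear Program Formulation :**

$$Z_{LP}(k)=\min\sum_{i,j}c_{ij}x_{ij}\quad\text{subject to (1).}$$

Let $\Gamma(n,k)$ be the maximum of $(Z_{IP}(k)-Z_{LP}(k))/Z_{LP}(k)$ over unit trees on $n$ nodes. Throughout, logarithms have base 2 and

$$\kappa=\frac{k-1}{k+1},\qquad X=\sqrt{k^3/n},\qquad D=n-2k.$$

Theorem 10 of Ahn [1] (see also Ahn et al. [2]) states that, for $n\ne8$, $\Gamma(n,k)>0$ exactly when $2\le k<\lfloor(n-1)/2\rfloor$. It also gives trees whose relative gap has a positive limit when $k$ is fixed and $n\to\infty$. The worst case over all $n$ is known. De Vries, Posner and Vohra [4] give a proof of the tight bound, which to our knowledge goes back to Ward et al. [12]. In our normalization its value is $\kappa$, which corresponds to $(k-1)/(2k)$ when the gap is divided by $Z_{IP}$.

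These results leave open the size of the gap for a given pair $(n,k)$. Our main result, Theorem 15, is that

$$\Gamma(n,k)=\Theta\!\left(\frac{\log\bigl(2+X(1-2k/n)^2\bigr)}{1+X}\right)\qquad\bigl(n\ne8,\ 2\le k<\lfloor(n-1)/2\rfloor\bigr),$$

and that $\Gamma(n,k)=\kappa-\Theta(X)$ when in addition $X\le1$. Within this range, therefore, the worst relative gap tends to zero if and only if $k/n^{1/3}\to\infty$.

Li and Svensson [8] raised the question of the gap when a few additional medians are allowed. Theorem 11 answers it for trees with arbitrary lengths and demands, up to a constant in the exponent. For general metrics the worst ratio $Z_{IP}/Z_{LP}$ is at least 2, and at most 3 by Archer et al. [3]. We do not improve those two bounds.

We use Kolen's theorem [7] and the idea, familiar from Jain and Vazirani [6], of combining solutions with too few and too many medians. Lemma 4 adapts the standard way of splitting a tree by repeated halving. Lemma 10 uses a special case of Reitwiesner's theorem on signed binary expansions [11].

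## 2. Structural Analysis

For a set $S$ of medians, write $\mathrm{cost}(S)=\sum_i\min_{j\in S}c_{ij}$. The function $Z_{LP}$ is convex, and $Z_{IP}$ is nonincreasing. Up to and including Theorem 6, the graph is a tree with arbitrary lengths and demands.

Kolen [7] proved that, on a tree, the relaxation of the plant location problem with a fixed cost $\lambda\ge0$ at each node has an integer optimum. By duality there are numbers $V_i$ with

$$\sum_i(V_i-c_{ij})^+\le\lambda\ \ (j\in I),\qquad \sum_iV_i=L:=\min_m\{Z_{IP}(m)+\lambda m\}.\tag{2}$$

We begin with a standard consequence.

**Lemma 1 :**

Suppose $Z_{IP}(k)>Z_{LP}(k)$. Let $k_1<k<k_2$ be the nearest integers at which $Z_{IP}=Z_{LP}$. Then for some $\lambda>0$, with $L$ as in (2), we have $Z_{LP}(m)=L-\lambda m$ for $k_1\le m\le k_2$.

**Proof :**

By (2) and weak duality, $Z_{LP}(m)\ge L-\lambda m$ for every $\lambda\ge0$. These lines are the supporting lines of the lower convex envelope of $Z_{IP}$. Since $Z_{LP}$ is convex and at most $Z_{IP}$, it equals this envelope. Take $-\lambda$ to be its slope on $[k_1,k_2]$. The slope is negative because $Z_{IP}(k_1)\ge Z_{IP}(k)>Z_{LP}(k)$. //

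We keep this notation and put $p=k_2-k$, so that

$$Z_{LP}(k)=Z_{IP}(k_2)+p\lambda.\tag{3}$$

Let $A$ and $B$ be optimal sets of $k_1$ and $k_2$ medians, regarded as disjoint copies. In each of the two solutions, assign every node to a nearest median, breaking ties by the smallest index. The nodes assigned to a median $u$ form a subtree, the *cell* of $u$.

For $S=A$ and for $S=B$ we have

$$L=\sum_iV_i\le\mathrm{cost}(S)+\sum_{u\in S}\ \sum_{i\in\mathrm{cell}(u)}(V_i-c_{iu})^+\le\mathrm{cost}(S)+\lambda|S|=L.$$

Hence, within the cell of $u$, the numbers $V_i-c_{iu}$ are nonnegative and have sum $\lambda$.

**Definition 2 :**

The *overlay* is the bipartite graph on $A\cup B$ in which $ab$ is an edge when the cells of $a$ and $b$ meet. Let $I_e$ be the intersection belonging to the edge $e$. The *share* of an end $u$ of $e$ is

$$\sigma(u,e)=\frac1\lambda\sum_{i\in I_e}(V_i-c_{iu}).$$

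The *weight* of $W\subseteq A\cup B$ is $\omega(W)=|W\cap B|-|W\cap A|$. For $C\in\{A,B\}$, the set $W$ is *$C$-closed* if it contains all neighbors of $W\cap C$.

The shares of each vertex are nonnegative and have sum 1. An intersection graph of subtrees of a tree is chordal [5]. The overlay is also bipartite, so it is a forest.

**Lemma 3 :**

Let $W$ be $B$-closed and let $m=k_2-\omega(W)$. Choose one end $u(e)$ of every edge $e$ leaving $W$. Then

$$Z_{IP}(m)\le L-\lambda m+\lambda\sum_{e\text{ leaving }W}\sigma(u(e),e).$$

**Proof :**

Open the $m$ vertices of $(A\cap W)\cup(B\setminus W)$. They occupy at most $m$ nodes of the tree. An edge leaving $W$ has both ends open, and we serve its set $I_e$ from the end other than $u(e)$. Every other edge has exactly one open end, which serves its set.

The cost is $L$ minus $\lambda$ times the sum of the shares of the serving ends. That sum is $m-\sum\sigma(u(e),e)$. //

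The next two lemmas provide closed sets for which the last sum is small.

**Lemma 4 :**

Let $t\ge1$ be an integer, let $F$ be an induced subforest of the overlay with $\omega(F)\ge t$, and let $C\in\{A,B\}$. There is a set $W$, $C$-closed in $F$, with $t/2\le\omega(W)\le t$, such that all edges of $F$ leaving $W$ have a common end.

**Proof :**

We use the following fact. Let $\beta\ge0$ be an integer and $2\alpha\le\beta+1$. If some integers are each at most $\beta$ and have sum at least $\alpha$, then a subfamily has sum in $[\alpha,\beta]$. If $\alpha\le0$, take the empty family. If one member is at least $\alpha$, take it. Otherwise add positive members until the sum first reaches $\alpha$; it is then less than $2\alpha$.

If every component of $F$ has weight at most $t$, apply the fact to the components with $[\alpha,\beta]=[t/2,t]$.

Otherwise root a component of weight greater than $t$. Put $\tau=t+1$ if $C=B$, and $\tau=t$ if $C=A$. Let $u$ be a lowest vertex whose subtree has weight at least $\tau$. The subtrees of its children have weights at most $\tau-1$, with sum at least $\tau-\omega(u)$.

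If $u\in C$, this sum is at least $t$. Let $W$ be a union of these subtrees with weight in $[t/2,t]$.

If $u\notin C$, then $\tau-1\le t-\omega(u)$. Choose subtrees of total weight in $[t/2-\omega(u),\,t-\omega(u)]$, and let $W$ consist of them and $u$.

In both cases $W$ is $C$-closed, and every edge leaving $W$ contains $u$. //

**Lemma 5 :**

Let $F$ be obtained from the overlay by deleting a $B$-closed set. Suppose that $\omega(F)\ge1$ and that $F$ has $N$ vertices in $B$, none of them isolated. Let $\partial P$ denote the set of neighbors of $P$ in $F$. There is a set $P\subseteq F\cap B$ with $|P|=|\partial P|+1\ge2$ and

$$\sum_{a\in\partial P}\ \sum_{ab\in F,\ b\notin P}\sigma(a,ab)\le1-\frac2N.$$

**Proof :**

Every vertex of $F\cap A$ has retained all its edges. For $P\subseteq F\cap B$ put

$$f(P)=|P|-|\partial P|,\qquad \Phi(P)=|\partial P|-\sum_{ab\in F,\ b\in P}\sigma(a,ab)+\frac{|P|}N.$$

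The set $F\cap B$ has $f\ge1$ and $\Phi=1$. Choose an inclusion-minimal $P$ with $f(P)\ge1$ and $\Phi(P)\le1$. The sum in the lemma equals $\Phi(P)-|P|/N$, and $|P|\ge2$ because no vertex is isolated. So it suffices to show $f(P)=1$.

Suppose $f(P)\ge2$. In the forest on $P\cup\partial P$, root a component of positive weight at a vertex of $A$. Let $a$ be a lowest vertex of $A$ whose subtree has positive weight. The subtree of each child of $a$ then has weight at most 1, and these weights have sum at least 2. So two of these subtrees have weight exactly 1. Let $P_1,P_2$ be their sets of vertices in $B$.

The sets $P_1\cup P_2$, $P\setminus P_1$ and $P\setminus P_2$ have $f$-values $1$, $f(P)-1$ and $f(P)-1$, and are proper subsets of $P$. Each element of $P$ lies in two of them. Each element of $\partial P$ is a neighbor of two of them, except for $a$, which is a neighbor of all three. Their $\Phi$-values therefore have sum $2\Phi(P)+1\le3$. One of the three sets contradicts minimality. //

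**Theorem 6 :**

In the situation of Lemma 1,

(a) $Z_{IP}(k)-Z_{LP}(k)\le\lambda\bigl(1+\lfloor\log\min\{p,\,k-k_1\}\rfloor\bigr)$.

(b) $Z_{IP}(k)-Z_{LP}(k)\le\kappa p\lambda$.

(c) For integers $m\in[k_1,k_2]$ and $h\ge0$, there is an integer $m'$ with $m\le m'\le m+(k_2-m)/2^h$ and $Z_{IP}(m')\le Z_{LP}(m')+h\lambda$.

**Proof :**

For part (c), start with the whole overlay and $t=k_2-m$. Apply Lemma 4 with $C=B$, delete the resulting set, and subtract its weight from $t$. The remaining forest still has weight at least $t$, so we can repeat. Stop after $h$ rounds or when $t=0$.

The union $W$ of the deleted sets is $B$-closed, and the final $t$ is at most $(k_2-m)/2^h$. Every edge leaving $W$ contains one of at most $h$ vertices, one for each round. Choose these vertices as the ends $u(e)$. Their shares have sum at most $h$, and Lemma 3 gives (c) with $m'=m+t$.

For part (a), taking $m=k$ and $h=1+\lfloor\log p\rfloor$ gives the first bound. For the second, run the same procedure with $C=A$ and $t=k-k_1$. The complement of the resulting set is $B$-closed and has weight $p$.

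For part (b), delete closed sets of weight 1 in $p$ successive steps. If the current forest has an isolated vertex of $B$, delete that vertex. Otherwise delete $P\cup\partial P$ from Lemma 5.

Suppose Lemma 5 is used $m$ times. Each use deletes a vertex of $A$ and at least two vertices of $B$. Hence $m\le k-1$, and the successive values of $N$ are at most $k+p,\ k+p-2,\dots$. Choose each $u(e)$ in $A$, and put $t=p-m$. By concavity of $1-2/N$, the sum in Lemma 3 is at most

$$m\Bigl(1-\frac2{k+1+t}\Bigr)=m\kappa+\frac{2mt}{(k+1)(k+1+t)}\le m\kappa+t\kappa=p\kappa.\quad//$$

Part (b) and (3) recover the known bound $\kappa$ on the relative gap. For unit trees we improve it by showing that $Z_{IP}(k_2)$ cannot be small compared with $\lambda$.

In a unit graph, a node is *dominated* by $S$ if it belongs to $S$ or has a neighbor in $S$. We have

$$Z_{LP}(m)\ge n-m,\qquad \mathrm{cost}(S)\ge n-|S|+\#\{\text{nodes not dominated by }S\}.\tag{4}$$

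A connected graph with $n\ge2$ has a dominating set of size at most $n/2$ [10]. Thus $Z_{IP}(m)=Z_{LP}(m)=n-m$ for $\lfloor n/2\rfloor\le m\le n$. In particular, $k_2\le n/2$ on a unit tree.

**Lemma 7 :**

On a connected unit graph, for $2\le m\le n/2$,

$$Z_{IP}(m-1)-Z_{IP}(m)\le7\sqrt{n/m^3}\;Z_{IP}(m).$$

**Proof :**

Write $\Delta$ for the left side and $Z=Z_{IP}(m)$. In an optimal solution, let median $j$ serve $n_j$ nodes at total cost $C_j$. Let $\delta_j$ be its distance to the nearest other median. Closing $j$ shows that $\Delta\le n_j\delta_j$.

The first $h=\lfloor(\delta_j-1)/2\rfloor$ nodes on a shortest path from $j$ to that median are served by $j$. Hence $C_j\ge h(h+1)/2$, and $\delta_j^2\le(2h+2)^2\le10(C_j+1)$. By Hölder's inequality,

$$m\Delta^{2/3}\le10^{1/3}\sum_jn_j^{2/3}(C_j+1)^{1/3}\le\bigl(10n^2(Z+m)\bigr)^{1/3}.$$

Since $Z\ge n/2\ge m$, we obtain $m^3\Delta^2\le40nZ^2$. //

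When $k$ is close to $n/2$, a further saving is possible.

**Proposition 8 :**

On a unit tree with $n\ge40$ and $2n/5\le k<n/2$,

$$Z_{IP}(k)-Z_{LP}(k)\le46+6\log(1+D^2/n).$$

**Proof :**

Assume the gap is positive. Then no set of at most $k$ nodes is dominating, and $p\le D/2$. We first show that $\lambda\le2+20D/n$.

Root the tree, and repeatedly cut off a lowest subtree with at least three nodes. At most two nodes remain; if there are any, they form a last piece. Each piece consists of a center, $n_1$ children and $n_2\le n_1$ grandchildren, no two of which have the same parent. Let $o$ be the number of pieces with $n_2=n_1\ge1$.

A piece with $n_2=n_1\ge1$ is dominated by $n_1$ nodes, and any other piece by $n_2+1$ nodes. Adding over the pieces gives $k+1\le(n-o+1)/2$, that is, $o+1\le D$.

Let $S$ be the set of centers, so $|S|\le(n+2)/3$. A piece contributes at most $n_1+2n_2+2$ to $\mathrm{cost}(S)+2|S|$. This is at most $3/2$ times its size if $n_2<n_1$, and exceeds that amount by $1/2$ otherwise. Hence

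$$\mathrm{cost}(S)+2|S|\le(3n+D)/2.$$

On the other hand, $\mathrm{cost}(S)\ge L-\lambda|S|\ge n-k+\lambda(k-|S|)$ by Lemma 1 and (4). Therefore $(\lambda-2)(k-|S|)\le D$. As $k-|S|\ge n/20$, we get $\lambda\le2+20D/n\le6$.

Now put $t=\lceil n/D\rceil$ and $h=\lceil\log(1+p/t)\rceil$. There is an $m'\ge k_1$ in $[k-t,k]$ with $Z_{IP}(m')\le Z_{LP}(m')+h\lambda$. Indeed, take $m'=k_1$ if $k_1\ge k-t$, and otherwise apply Theorem 6(c) to $m=k-t$.

Open an undominated node $k-m'$ times. Each such step saves at least 2. So the gap at $k$ is at most $h\lambda+(\lambda-2)(k-m')\le6h+40$. //

We next construct the trees which show that the logarithm is necessary. A *leg* at a node is a path of two new nodes attached to it. We call them the *inner* and the *outer* node of the leg.

**Definition 9 :**

For integers $r,s\ge1$, the unit tree $T(r,s)$ has *hubs* of levels $0,\dots,2s$. Its root is the only hub of level $2s$. Each hub of level $t\ge1$ has a child called a *fork*. The fork has two children called *links*, and each link has one child, a hub of level $t-1$. In addition, the root and the hubs of level 0 carry $2r$ legs each, and every other hub carries $r$ legs.

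Put

$$H=4^s,\qquad R=3r-1,\qquad \eta=1/R,\qquad \pi_s=(4^s-1)/3.$$

The tree has $2H-1$ hubs, $H-1$ forks and $3rH$ legs. Its number of nodes is $n_0=(6r+5)H-4\le11rH$.

The forks and inner nodes form a dominating set of size $\gamma_0=(3r+1)H-1$. The hubs form a set of size $\gamma_0-RH$. It dominates everything except the $(1+\eta)RH$ outer nodes, which are at distance 2. Let $k_0=\gamma_0-R\pi_s$. A convex combination of the two solutions gives

$$Z_{LP}(k_0)\le n_0-k_0+(1+\eta)(\gamma_0-k_0).\tag{5}$$

For any set $S$ of nodes of $T(r,s)$, possibly empty, let $U(S)$ be the number of undominated nodes that are not hubs. Put

$$E(S)=U(S)+(1+\eta)(|S|-\gamma_0).$$

**Lemma 10 :**

For every $S$ we have $E(S)\ge0$ and

$$s\le1+15E(S)+\eta\,\bigl||S|-k_0\bigr|.$$

**Proof :**

Define $\theta_i=0$ on hubs, $\theta_i=r\eta$ on forks and links, $\theta_i=\eta$ on inner nodes, and $\theta_i=1$ on outer nodes. Note that $3r\eta=1+\eta$ and $1/3<r\eta\le1/2$.

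The sum of $\theta$ over the closed neighborhood of a node is $2r\eta$ for a link, and $1+\eta$ for every other node. The closed neighborhoods of the forks and inner nodes cover each non-hub exactly once, so $\sum_i\theta_i=(1+\eta)\gamma_0$.

Let $\ell$ be the number of links in $S$, and $t_i$ the number of elements of $S$ in the closed neighborhood of $i$. Then

$$E(S)=r\eta\,\ell+\sum_{i\text{ not a hub}}\bigl(\mathbf 1[t_i=0]+\theta_i(t_i-1)\bigr).$$

All terms are nonnegative, and the term of $i$ is at least $\theta_i|t_i-1|$ when $\theta_i\le1/2$. Let $J$ be the sum of $|t_i-1|$ over forks and links, and $J'$ the same sum over inner nodes. We obtain

$$E(S)\ge(\ell+J)/3+\eta J'.\tag{6}$$

Consider the rooted tree on the hubs and forks, obtained by deleting the legs and suppressing the links. Let $\chi(u)=1$ if $u$ is a hub in $S$ or a fork outside $S$, and $\chi(u)=0$ otherwise. Let $\beta$ be the number of edges of this tree on which $\chi$ changes.

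Associate with each edge its suppressed link if it has one, and its fork otherwise. If $\chi$ changes on the edge, then the associated node $i$ has $t_i\ne1$, or has a link of $S$ in its closed neighborhood. Each link of $S$ accounts for at most two edges, so $\beta\le J+2\ell$.

Put $\mu(u)=1$ for a fork, and let $\mu(u)$ be the number of legs minus 1 for a hub. Counting $S$ gives

$$\gamma_0-|S|=\sum_u\chi(u)\mu(u)-\ell-\sum_{i\text{ inner}}(t_i-1).\tag{7}$$

Let $\Omega(u)$ be the sum of $\mu$ over the subtree of $u$. By induction on the level, $\Omega$ equals

- $R2^t-r$ at a non-root hub of level $t$,
- $R2^t-(2r-1)$ at the fork below a hub of level $t$,
- $RH$ at the root.

Moreover,

$$\sum_u\chi(u)\mu(u)=\chi(\text{root})RH+\sum_{u\ne\text{root}}\bigl(\chi(u)-\chi(\text{parent of }u)\bigr)\Omega(u).$$

By (7), the integer $\pi_s=\eta(\gamma_0-k_0)$ therefore differs from a sum of at most $\beta+1$ terms $\pm2^t$ by at most $\beta+\ell+\eta J'+\eta||S|-k_0|$.

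Let $\nu(x)$ be the least number of terms $\pm2^t$, $t\ge0$, with sum $x$. Writing the difference as a sum of terms $\pm1$ and using (6), we get

$$\nu(\pi_s)\le1+2J+5\ell+\eta J'+\eta\bigl||S|-k_0\bigr|\le1+15E(S)+\eta\bigl||S|-k_0\bigr|.$$

It remains to show $\nu(\pi_s)\ge s$. A shortest representation contains at most one term $\pm1$. Hence $\nu(2x)\ge\nu(x)$, and

$$\nu(2x+1)\ge1+\min\{\nu(x),\nu(x+1)\}\ge\nu(x).$$

It follows that $\nu(4x+1)\ge1+\min\{\nu(2x),\nu(2x+1)\}\ge1+\nu(x)$. Since $\pi_0=0$ and $\pi_s=4\pi_{s-1}+1$, the claim follows. //

We can now describe the effect of additional medians.

**Theorem 11 :**

(a) On every tree, with arbitrary lengths and demands, and for every integer $q\ge0$,

$$Z_{IP}(k+q)\le(1+2^{-q})Z_{LP}(k).$$

If $q\ge\lceil\log k\rceil+1$, then $Z_{IP}(k+q)\le Z_{LP}(k)$.

(b) For every integer $q\ge0$ there are a unit tree and a number $k\le2^{76q+34}$ with

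$$Z_{IP}(k+q)\ge(1+2^{-76q-37})Z_{LP}(k)>0.$$

**Proof :**

Part (a) is clear if there is no gap at $k$, or if $k+q\ge k_2$. Otherwise Theorem 6(a), applied at $k+q$, gives

$$Z_{IP}(k+q)-Z_{LP}(k)\le\lambda\bigl(1+\lfloor\log\min\{p,\,k+q-1\}\rfloor-q\bigr).$$

Let $h=\lfloor\log p\rfloor$. Then $1+h-q\le2^{h-q}\le2^{-q}p$, and the first claim follows from (3). For $q=\lceil\log k\rceil+1$ we have $k+q-1<2k\le2^q$, so the right side is at most 0. Larger $q$ follow by monotonicity.

For part (b), take $T(1,s)$ with $s=38q+16$, and $k=k_0<4H$. If $|S|=k+q$, Lemma 10 gives $E(S)\ge5q/2+1$. By (4) and (5),

$$\mathrm{cost}(S)\ge Z_{LP}(k)+E(S)-5q/2\ge Z_{LP}(k)+1.$$

Finally, $0<Z_{LP}(k)\le2n_0\le22H$. //

The next three propositions give lower bounds for prescribed $n$ and $k\ge2$. A *broom* of length $b$ at a node $z$ is a path of $b$ new nodes leaving $z$, with some leaves attached to its far end. The first proposition uses the trees of [1, Figure 6] with a suitable length.

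**Proposition 12 :**

If $X\le1$, then $\Gamma(n,k)\ge\kappa-12X$.

**Proof :**

We may assume $X\le1/12$. Let $b=\lfloor\sqrt{n/k}\rfloor$, so that $k/(2X)\le b\le k/X$. Let $m=\lfloor(n-1)/(k+1)\rfloor-b$. Attach $k+1$ brooms of length $b$ to a node $z$. Give each at least $m$ leaves, so that there are $n$ nodes in all.

Consider $k$ medians. If two brooms contain no median, the cost is at least $2mb$. Otherwise one broom is empty and each of the others contains exactly one median. Let $t$ be the least distance from $z$ to a median. The empty broom costs at least $m(b+t)$, and the broom of that median costs at least $m(b-t)$. Thus

$$Z_{IP}(k)\ge2mb\ge\frac{2nb}{k+1}\Bigl(1-\frac32X\Bigr).$$

Give weight $1/k$ to the solution $\{z\}$, and weight $(k-1)/k$ to the solution formed by the far ends of the $k+1$ paths. This yields

$$Z_{LP}(k)\le\frac{n(b+1)}k+n+(k+1)b^2\le\frac{nb}k\Bigl(1+\frac92X\Bigr).$$

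The ratio is at least $\frac{2k}{k+1}(1-6X)\ge1+\kappa-12X$. //

**Proposition 13 :**

There are absolute constants $0<\delta\le1/8$ and $c_1>0$ such that

$$\Gamma(n,k)\ge c_1\frac{\log(2+X)}X\qquad\text{whenever }k\le\delta n\text{ and }X\ge1/72.$$

**Proof :**

Take $T(1,s)$ with $s=\max\{107,\lfloor\frac12\log X\rfloor\}$. Then $H\le KX$, where $K=72\cdot4^{107}$. Put

$$u=\frac nk,\quad M=\Bigl\lfloor\frac{u^{3/2}}{30K}\Bigr\rfloor,\quad \Lambda=\frac52M,\quad m=\Bigl\lfloor\frac u4\Bigr\rfloor,\quad b=\lfloor\sqrt m\rfloor.$$

Note that $u^{3/2}=n/X$ and $k=X\sqrt u$. If $\delta$ is small enough, then $u\ge1/\delta$ ensures

$$Mn_0+1\le\frac n2,\quad k_0\le k-2,\quad \frac{b^2}2+2\le\Lambda\le\frac23mb,\quad M\ge\frac n{60KX}.$$

Attach $M-1$ leaves to every node of $T(1,s)$, and call the result the *core*. Join the root to a new node $z$. Attach $k-k_0-1$ brooms of length $b$ at $z$, each with at least $m$ leaves. Since $k(b+m)\le n/2$, the numbers of leaves can be chosen to give $n$ nodes in all.

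Let broom $j$ have $m_j$ leaves. Let $f_j(t)$ be the least cost of its nodes when $t$ medians lie in it and $z$ is also a median. Then

$$f_j(0)-f_j(1)\ge mb,\qquad f_j(1)\le m_j+b^2/4,\qquad f_j(t)\ge m_j-(t-1).$$

Hence, for all $t\ge0$,

$$f_j(t)-f_j(1)\ge-\Lambda(t-1)+\frac\Lambda2|t-1|.\tag{8}$$

Open $z$ and one median in each broom, and use (5) in the core. This gives $Z_{LP}(k)\le\bar Z$, where

$$\bar Z=(M-1)n_0+M\Bigl(n_0-k_0+\frac32(\gamma_0-k_0)\Bigr)+\sum_jf_j(1)\le3n.$$

Now let $S$ be any set of $k$ medians, with $t_j$ of them in broom $j$. Let $S_0$ be the set of nodes of $T(1,s)$ which belong to $S$ or have one of their $M-1$ new leaves in $S$. Let the core contain $|S_0|+a$ medians, so $a\ge0$.

A node of $S_0$ and its new leaves cost at least $M-t$ if $t$ of them are medians. Any other node of $T(1,s)$ and its new leaves cost at least $M-1$ plus $M$ times its distance to $S_0\cup\{z\}$. The only neighbor of $z$ in the core is a hub. So the core costs at least

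$$(M-1)n_0-a+M\bigl(n_0-|S_0|+U(S_0)\bigr).$$

Counting medians gives $k_0-|S_0|=a+\sum_j(t_j-1)-\zeta$, with $\zeta\in\{0,1\}$. Together with (8) and Lemma 10, this yields

$$\begin{aligned}\mathrm{cost}(S)-\bar Z&\ge ME(S_0)+(\Lambda-1)a+\frac\Lambda2\sum_j|t_j-1|-\Lambda\\&\ge M\Bigl(E(S_0)+\bigl||S_0|-k_0\bigr|-\frac72\Bigr)\\&\ge M\Bigl(\frac{s-1}{15}-\frac72\Bigr)\ge\frac{Ms}{30}.\end{aligned}$$

Thus $\Gamma(n,k)\ge Ms/(90n)\ge s/(5400KX)$. //

**Proposition 14 :**

With $\delta$ as above, there is an absolute constant $c_2>0$ such that

$$\Gamma(n,k)\ge c_2\frac{\log(2+D^2/n)}n\qquad\text{whenever }k>\delta n,\ k\ge3\text{ and }D\ge3.$$

**Proof :**

A *spider of rank $g\ge1$* is a center with $g$ legs. A star with at least two leaves is given rank 1. We call these trees *blocks*, and join them to other trees only at their centers.

A block of rank $g$ is dominated by $g$ of its nodes. If it contains $t<g$ medians, then at least $g-t+1$ of its non-center nodes are undominated. This is clear for a star. In a spider whose center is a median, at least $g-t+1$ outer nodes are undominated. In any other spider, at least $g-t$ whole legs are undominated.

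We first show $\Gamma(n,k)\ge1/(2n)$. If $D=3$, take a spider of rank $k+1$. If $D\ge4$, join a spider of rank $k$ to a star on $D-1$ nodes. In both cases the ranks have sum $k+1$, so $Z_{IP}(k)\ge n-k+2$ by (4).

Let $g\ge3$ be the rank of the spider. Combine the dominating set of size $k+1$ with the set in which the center replaces the $g$ inner nodes. This gives $Z_{LP}(k)\le n-k+g/(g-1)\le n-k+3/2$, which proves the claim.

We may therefore assume that $D^2/n$ exceeds a large absolute constant. Let $r=\lceil4n/D\rceil$, and let $s$ be the largest integer with $r4^s\le\delta D/8$. Then $4^{s+1}>\delta D^2/(40n)$. So $s-1$ is at least a positive constant times $\log(2+D^2/n)$. The tree $T(r,s)$ has $k_0<k$ and $n_0\le D/4$.

Join to its root at most $k/r+1\le D/8+1$ spiders, each of rank at most $r$, with total rank $k-k_0-1$. At least $D-n_0+2-(D/8+1)\ge3$ nodes remain. Form a star from them and join it to the root as well. The ranks now have sum $k-k_0$.

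Dominating the blocks and using (5), we obtain

$$Z_{LP}(k)\le\bar Z:=n-k+(1+\eta)(\gamma_0-k_0)\le2n.$$

Let $|S|=k$, and let $S_0$ be the part of $S$ in $T(r,s)$. Suppose block $j$ has rank $g_j$, contains $t_j$ medians, and has $u_j$ undominated nodes. Since $\eta g_j\le1/2$, the property of blocks gives

$$u_j+(1+\eta)(t_j-g_j)\ge\eta|t_j-g_j|.$$

Also $\sum_j(t_j-g_j)=k_0-|S_0|$. By (4) and Lemma 10,

$$\begin{aligned}\mathrm{cost}(S)-\bar Z&\ge E(S_0)+\sum_j\bigl(u_j+(1+\eta)(t_j-g_j)\bigr)\\&\ge E(S_0)+\eta\bigl||S_0|-k_0\bigr|\ge\frac{s-1}{15}.\end{aligned}$$

Thus $\Gamma(n,k)\ge(s-1)/(30n)$. //

The upper and lower bounds now combine into our main theorem.

**Theorem 15 :**

There are absolute constants $c,C>0$ such that the following hold for all $n\ne8$ and $2\le k<\lfloor(n-1)/2\rfloor$. Put $X=\sqrt{k^3/n}$ and $Y=X(1-2k/n)^2$.

(a) The largest relative gap over unit trees on $n$ nodes satisfies

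$$c\,\frac{\log(2+Y)}{1+X}\le\Gamma(n,k)\le C\,\frac{\log(2+Y)}{1+X}.$$

(b) If $X\le1$, then

$$\frac{k-1}{k+1}-12X\le\Gamma(n,k)\le\frac{k-1}{k+1}-\frac X{700}.$$

**Proof :**

Consider a unit tree with a positive gap. We have $Z_{IP}(k_2-1)-Z_{IP}(k_2)\ge\lambda$ and $k<k_2\le n/2$. So Lemma 7 gives $Z_{IP}(k_2)\ge\lambda X/7$. By (3) and Theorem 6,

$$\frac{Z_{IP}(k)-Z_{LP}(k)}{Z_{LP}(k)}\le\frac{\min\{\kappa p,\ 1+\lfloor\log p\rfloor\}}{p+X/7}.\tag{9}$$

For part (b), recall that $\kappa\ge1/3$. If $p\le31$, the right side of (9) is at most $\kappa(1-X/218)\le\kappa-X/700$. If $p\ge32$, it is at most $6/32\le\kappa-X/700$. The lower bound is Proposition 12.

We turn to the upper bound in part (a). The right side of (9) is at most 1, which settles the cases $X\le1$ and $n<40$.

Let $X>1$. The right side of (9) is at most $7(1+\log X)/X$ when $p\le X$. When $p>X$, it is at most $2\log(2+p)/p\le2\log(2+X)/X$. This settles $k<2n/5$, where $Y\ge X/25$.

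If $k\ge2n/5$, then $n/4\le X\le n$ and $Y\ge D^2/(4n)$. The bound follows from Proposition 8 and $Z_{LP}(k)\ge n/2$.

For the lower bound in part (a), note that $Y\le X$ and $D\ge3$. If $X\le1/72$, Proposition 12 gives $\Gamma(n,k)\ge1/6$. If $X\ge1/72$ and $k\le\delta n$, use Proposition 13. If $k>\delta n$ and $k\ge3$, then $X\ge\delta^{3/2}n$ and $Y\le D^2/n$, and Proposition 14 applies.

Only the finitely many pairs with $k=2$ and $n<2/\delta$ remain. For these, $\Gamma(n,k)>0$ by [1, Theorem 10(b)], and we decrease $c$ accordingly. //

We have not tried to optimize the constants. For arbitrary unit graphs we do not determine the gap, but Lemma 7 shows that the scale $k=n^{1/3}$ matters there too.

**Proposition 16 :**

On every connected unit graph, for $1\le k\le n/2$ and every integer $q\ge0$,

$$Z_{IP}(k)\le(1+7/X)^q\max\{Z_{IP}(k+q),\,Z_{LP}(k)\}.$$

**Proof :**

Let $m=\min\{k+q,\lfloor n/2\rfloor\}$. Repeated use of Lemma 7 gives $Z_{IP}(k)\le(1+7/X)^qZ_{IP}(m)$. If $m=\lfloor n/2\rfloor$, then $Z_{IP}(m)=n-m\le Z_{LP}(k)$ by (4). //

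According to the preprint [9], for each $\varepsilon>0$ there is a constant $q$ such that $Z_{IP}(k+q)\le(1+2/e+\varepsilon)Z_{LP}(k)$ in every finite rational metric. Granting that result, which we use nowhere else, Proposition 16 gives $Z_{IP}(k)\le(1+2/e+o(1))Z_{LP}(k)$ on all connected unit graphs as $k^3/n\to\infty$.
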